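# A logarithmic speed limit for stable bumps in delay-coupled Heaviside neural fields with positive semidefinite local coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed coupling between two rings of neurons sustains bumps of activity that rotate at quantized speeds. Parks and Kilpatrick have proposed these states as a substrate for stroboscopic motion percepts. We ask how fast such a state can be while remaining stable. We take a Heaviside firing rate, a uniform delay $\tau$, and even weight kernels with at most $N$ harmonics, and assume that the within-layer kernel has nonnegative Fourier coefficients. Every linearly stable wave with one bump in each layer then has speed at most $C(1+1/\tau)\log(eN)$, with $C$ independent of the weights and threshold. Conversely, for every sufficiently large speed $c$ we construct kernels with $e^{O(c)}$ harmonics that support a linearly stable bump of that speed along an arithmetic progression of delays. For each fixed delay, the highest stable speed in this class of networks is therefore of exact order $\log N$.

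**Key words.** neural fields, delay differential equations, traveling bumps, Evans functions

**AMS subject classifications.** 92B20, 45G10, 34K20, 37N25

## 1. Introduction

A wheel lit by a strobe can seem to turn at a speed, and in a direction, that it does not have. If such percepts are persistent states of a neural circuit, their speeds are restricted to those the circuit can hold stably.

Parks and Kilpatrick [8] recently proposed a circuit of this kind. It consists of two neural fields of Amari type [1], arranged on rings and coupled through a transmission delay. The delay creates a lattice of traveling bump speeds, and pulsed inputs move the network between them. With cosine weights, strong coupling and a low firing threshold, this lattice reaches arbitrarily high speeds. Their interface reduction classifies the wider bump at each speed as stable, which suggests that the mechanism can represent arbitrarily fast motion.

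Delay-induced waves arise in several other ring models [7, 10], and there is evidence that the faster ones are fragile. Closest to our question, Reich, Cook, Obermayer and Vilimelis Aceituno [9] studied a one-mode reduction of a single delayed ring. They showed that an oscillatory instability requires $c^2>1/2$, where $c$ is the speed in radians per time constant, and observed it numerically. This does not bound the stable speeds, and it leaves open what richer connectivity can achieve. Speed bounds for neural field fronts, such as those in [5], come from the existence problem and depend on the model parameters. We know of no earlier bound on stable speeds that is uniform over a class of kernels.

Here we show that the limiting resource is the number $N$ of harmonics in the weights. Suppose that the firing rate is a Heaviside function, the delay $\tau$ is uniform, both kernels are even, and the within-layer kernel has nonnegative Fourier coefficients. Let $c^*(N,\tau)$ be the supremum, over all such networks, of the speeds of linearly stable waves with one bump per layer and transversal threshold crossings. We prove that
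$$
C^{-1}\log N\ \le\ c^*(N,\tau)\ \le\ C\Big(1+\frac1\tau\Big)\log(eN),
$$
where $C$ is an absolute constant and the lower bound holds for $N$ large in terms of $\tau$. Thus exponentially many harmonics are both necessary and sufficient for fast stable motion. In particular, the wide cosine bumps of [8] cannot all be stable.

The logarithm has a simple origin. An interface moving at speed $c$ experiences the $n$th harmonic as an oscillation of frequency $nc$. Stability caps the feedback gain at that frequency, so this harmonic supplies only $O(1/(nc))$ of the feedback that maintains the interface. These contributions must add up to one. The difficulty is to cap the gains without assuming that the harmonics interact weakly.

In the following section we introduce the model. We then derive its exact Evans function, prove the speed limit (Theorem 1), and specialize to cosine weights. Next we construct fast bumps and establish their stability (Theorem 3). A summation estimate used in the construction is proved after the Discussion.

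## 2. The Model

We study the input-free model of [8],
$$
\partial_tu_j(x,t)=-u_j(x,t)+w*H(u_j(\cdot,t)-\theta)+w_c*H(u_k(\cdot,t-\tau)-\theta),\tag{1}
$$
where $\{j,k\}=\{1,2\}$, $x\in\mathbb R/2\pi\mathbb Z$, $\theta,\tau>0$, and $w*g=\int_{-\pi}^{\pi}w(x-x')g(x')\,dx'$. The within-layer and cross-layer kernels are
$$
w(x)=\sum_{|n|\le N}w_ne^{inx},\qquad w_c(x)=\sum_{|n|\le N}v_ne^{inx},\qquad w_n=w_{-n}\ge0,\quad v_n=v_{-n}\in\mathbb R.\tag{2}
$$
The sign condition, which includes $n=0$, says that $w$ is positive semidefinite. We do not restrict the size of the coefficients or the signs of the $v_n$. The weights $w=\cos x$ and $w_c=\bar w\cos x$ used in [8] have $N=1$.

## 3. Input-free Solutions

### 3.1. Traveling Waves

A traveling wave $u_j=U_j(\xi)$, with $\xi=x-ct$, satisfies
$$
U_j-cU_j'=[w*H(U_j-\theta)](\xi)+[w_c*H(U_k-\theta)](\xi+c\tau),\tag{3}
$$
so its profiles are trigonometric polynomials of degree at most $N$. By reflection we may take $c>0$. We always assume that the wave crosses threshold and that all zeros of $U_1-\theta$ and $U_2-\theta$ are simple. List these interfaces as $\xi_1,\dots,\xi_r$. One bump in each layer gives $r=4$, whatever their widths and offset.

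We determine stability by the Evans function method for Heaviside fields [3, 13]. Let $\mathbf e_{n,j}\in\mathbb C^r$ have $p$th entry $|U_j'(\xi_p)|^{-1/2}e^{in\xi_p}$ if $\xi_p$ belongs to layer $j$, and zero otherwise. Harmonics above $N$ decay like $e^{-t}$. For perturbations $e^{\lambda t}\sum_{|n|\le N}\psi_{n,j}e^{in\xi}$, linearizing (1) gives
$$
(1+\lambda-inc)\psi_{n,j}=w_n\mathbf e_{n,j}^*\mathbf q+y\,v_ne^{inc\tau}\mathbf e_{n,k}^*\mathbf q,\qquad \mathbf q=\sum_{n,j}\psi_{n,j}\mathbf e_{n,j},\tag{4}
$$
with $y=e^{-\lambda\tau}$. Define the Hermitian matrices
$$
\mathbf A_n=w_n(\mathbf e_{n,1}\mathbf e_{n,1}^*+\mathbf e_{n,2}\mathbf e_{n,2}^*)\ge0,\qquad
\mathbf B_n=v_n(\mathbf e_{n,1}\mathbf e_{n,2}^*+\mathbf e_{n,2}\mathbf e_{n,1}^*).
$$
Writing $z=1+\lambda$, set
$$
\mathbf M(z)=\sum_n\frac{\mathbf A_n}{z-inc},\qquad
\mathbf K(z)=\sum_n\frac{e^{inc\tau}\mathbf B_n}{z-inc},\qquad
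\mathcal E(\lambda,y)=\det(\mathbf I-\mathbf M-y\mathbf K).
$$
The eigenvalues with $\operatorname{Re}\lambda>-1$ are the zeros of $\mathcal E(\lambda,e^{-\lambda\tau})$. The wave is *unstable* if one has positive real part. It is *linearly stable* if the only zero with $\operatorname{Re}\lambda\ge0$ is a simple zero at the origin.

Differentiating (3) shows that $(U_1',U_2')$ solves (4) with $\lambda=0$ and $\mathbf q\ne0$. The signs of $U_j'$ alternate between consecutive interfaces, so $\mathbf e_{0,j}^*\mathbf q=0$. The terms $n=0$ therefore drop out of $\mathbf q=(\mathbf M(1)+\mathbf K(1))\mathbf q$. Taking operator norms gives
$$
1\le\sum_{n\ne0}\frac{\|\mathbf A_n\|+\|\mathbf B_n\|}{|n|c}.\tag{5}
$$

### 3.2. Co-located Bumps

Suppose both layers have the profile $U$ and active interval $(-a,a)$. For $\phi\equiv c\tau\pmod{2\pi}$, put
$$
J_n(y)=w_n+yv_ne^{in\phi},\qquad R_x(\lambda,y)=\sum_n\frac{J_n(y)e^{inx}}{1+\lambda-inc}.
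$$
Equation (3) becomes
$$
U(\xi)=\sum_n\frac{J_n(1)}{1-inc}\,\frac{2\sin na}{n}\,e^{in\xi},\qquad U'(\xi)=R_{\xi+a}(0,1)-R_{\xi-a}(0,1),\tag{6}
$$
where $2\sin(na)/n$ means $2a$ at $n=0$. Let $\sigma_\pm=\mp U'(\pm a)$ and $F_\pm=\sigma_\pm-R_0+R_{\pm2a}$, so that $F_\pm(0,1)=0$. Separating in-phase and antiphase perturbations gives
$$
\mathcal E(\lambda,y)=\frac{E(\lambda,y)E(\lambda,-y)}{(\sigma_+\sigma_-)^2},
$$
where
$$
E=(\sigma_+-R_0)(\sigma_--R_0)-R_{2a}R_{-2a}=F_+(\sigma_--R_0)-R_{2a}F_-.\tag{7}
$$

## 4. A Speed Limit for Stable Bumps

We now show that stability bounds the gains $\|\mathbf A_n\|$ and $\|\mathbf B_n\|$ in (5), and hence the speed.

**Theorem 1.** *For each $r$ there is a constant $C_r$, depending only on $r$, with the following property. Let the kernels satisfy (2), and let (1) have a traveling wave of speed $c$ with $r$ interfaces, all simple. If the wave is not unstable, then*
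$$
|c|\le C_r(1+1/\tau)\log(eN).
$$

### 4.1. Constraints on delayed feedback

It is a familiar principle in control theory that delayed feedback has a limited ability to suppress fast instabilities [4, 6]. We need a version whose constants depend on the local density of the characteristic roots, rather than on their number.

**Lemma 2.** *For each $r$ there is $C_1\ge1$ such that the following holds. Let $\chi_0=\prod_{j=1}^d(\lambda-\lambda_j)$, and let $\chi_1,\dots,\chi_r$ be polynomials of degree at most $d$. Write $\omega_j=\operatorname{Im}\lambda_j$. Suppose $\gamma>0$ and $\kappa\ge1$ satisfy*
$$
|\operatorname{Re}\lambda_j|\le\gamma,\qquad \sup_{\omega\in\mathbb R}\sum_j\frac{\gamma^2}{\gamma^2+(\omega-\omega_j)^2}\le\kappa,\qquad \gamma\tau\ge C_1\kappa.
$$
*If $\sum_{l=0}^r\chi_l(\lambda)e^{-l\lambda\tau}$ has no zeros in $\operatorname{Re}\lambda>0$, then*

1. *$|\chi_l(\lambda)|\le e^{C_1\kappa}|\chi_0(\lambda)|$ for all $l$ and $\operatorname{Re}\lambda\ge2\gamma$;*
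2. *$\operatorname{Re}\lambda_j<\gamma/2$ for every $j$.*

*Proof.* Put $P_\pm=\prod_j(\lambda\pm\gamma-i\omega_j)$, $f_l=\chi_l/P_+$, and $h=\sum_lf_le^{-l\lambda\tau}$. Comparing factors gives $|f_0|\le1$ for $\operatorname{Re}\lambda\ge0$. At $\lambda=2\gamma+i\omega$,
$$
|f_0|^{-2}\le\prod_j\Big(1+\frac{8\gamma^2}{\gamma^2+(\omega-\omega_j)^2}\Big)\le e^{8\kappa}.
$$
The maximum principle for $1/f_0$ then gives
$$
|f_0|\ge e^{-4\kappa}\qquad(\operatorname{Re}\lambda\ge2\gamma).\tag{8}
$$

For $x>-\gamma$, let $\Phi_l(x)=\sup_{\operatorname{Re}\lambda=x}|f_l|$. This is nonincreasing, and log-convex by the three lines theorem. In the left half-plane, $|\chi_l/P_-|\le\Phi_l(0)$. On $\operatorname{Re}\lambda=-\gamma/2$, the product displayed above also bounds $|P_-/P_+|^2$. Hence $\Phi_l(-\gamma/2)\le e^{4\kappa}\Phi_l(0)$, and log-convexity yields
$$
\Phi_l(x)\ge e^{-8\kappa x/\gamma}\Phi_l(0)\qquad(x\ge0).\tag{9}
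$$

Let $S\ge0$ be the smallest number with $\Phi_l(0)\le e^{lS}$ for all $l\ge1$. We claim that there is $C=C(r)$ such that $\gamma\tau\ge C\kappa$ implies $S\le C\kappa$. Otherwise there is a sequence of examples with $\gamma\tau/\kappa\to\infty$ and $S/\kappa\to\infty$. Along a subsequence, $S^{-1}\log\Phi_l(0)\to p_l\in[-\infty,l]$. Let $L\ge1$ be the largest index with $p_L=L$. Fix $t\in(0,1)$ so close to $1$ that
$$
p_l-lt<L(1-t)\qquad\text{for all }l\ne L.\tag{10}
$$
For $l<L$ this is automatic. For $l>L$ it is possible because $p_l<l$.

Put $\Delta=S/\tau$. By (8) and (9), the supremum of $|f_L(\lambda)f_0(\lambda+2\Delta)|$ on $\operatorname{Re}\lambda=t\Delta+2\gamma$ is at least $e^{(L-o(1))S}$. By the maximum principle, the same holds on $\operatorname{Re}\lambda=t\Delta$. The two factors are at most $e^{LS}$ and $1$, so some point $\lambda_*$ on this last line satisfies
$$
|f_L(\lambda_*)|=e^{(L-o(1))S},\qquad |f_0(\lambda_*+2\Delta)|=e^{-o(S)}.
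$$

Since $h$ has no zeros, $\Psi(\mu)=S^{-1}\log|h(i\operatorname{Im}\lambda_*+\Delta\mu)|$ is harmonic in $\operatorname{Re}\mu>0$. It is at most $r+o(1)$ there, and at most $o(1)$ in $\operatorname{Re}\mu\ge1$. At $\mu=t+2$ the term $l=0$ dominates, so $\Psi(t+2)\to0$. At $\mu=t$ the term $l=L$ dominates by (10), so $\Psi(t)\to L(1-t)>0$.

By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. On $\operatorname{Re}\mu>1$ the limit attains its maximum, zero, at an interior point. It therefore vanishes identically, contradicting its value at $t$. This proves the claim, and assertion 1 follows from (8).

For assertion 2, put $B=(r+1)e^{rS}$. The function $V=\log(B/|h|)$ is nonnegative and harmonic in the right half-plane. Suppose $\operatorname{Re}\lambda_j\ge\gamma/2$. Since $f_0(\lambda_j)=0$, we have $V(\lambda_j)\ge\gamma\tau/2$. For $C_1$ large,
$$
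|h(2\gamma+i\omega_j)|\ge e^{-4\kappa}-Be^{-2\gamma\tau}\ge\tfrac12e^{-4\kappa},
$$
so $V(2\gamma+i\omega_j)\le C'\kappa$ with $C'=C'(r)$. Harnack's inequality gives $V(\lambda_j)\le4V(2\gamma+i\omega_j)$, which is impossible if $C_1>8C'$. ∎

### 4.2. Bounding the gain of each harmonic

*Proof of Theorem 1.* Constants here depend only on $r$. Set
$$
\kappa_0=2r+4+4\pi,\qquad \gamma_0=C_1\kappa_0(1+1/\tau),\qquad \ell=\log(eN),\qquad c=\Gamma^2\gamma_0\ell .
$$
We assume that $\Gamma$ is large and derive a contradiction.

With $y$ treated as a parameter, (4) is a matrix eigenvalue problem of size $d=4N+2$. By Sylvester's determinant identity, its characteristic polynomial is
$$
\prod_{|n|\le N}(z-inc)^2\,\mathcal E(\lambda,y)=\sum_{l=0}^r\chi_l(\lambda)y^l .
$$
Here $\chi_0$ is monic of degree $d$. Denote its roots by $\lambda_j=z_j-1$, and put $\omega_j=\operatorname{Im}z_j$.

*Density of the roots.* For $z=x+i\omega$ with $x>0$, the Hermitian part
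$$
\operatorname{Re}\mathbf M=\sum_n\frac{x\mathbf A_n}{|z-inc|^2}
$$
is nonnegative. The eigenvalues of $\mathbf I+\mathbf M$ thus have positive real part. Since $\mathbf M(-\bar z)=-\mathbf M(z)^*$, it follows that $\operatorname{Re}z_j\ge0$ and
$$
\det(\mathbf I-\mathbf M)=\frac{\prod_j(z-z_j)}{\prod_n(z-inc)^2},\qquad
\det(\mathbf I+\mathbf M)=\frac{\prod_j(z+\bar z_j)}{\prod_n(z-inc)^2}.\tag{11}
$$
The function $\exp\big(r^{-1}\operatorname{tr}\log(\mathbf I+\mathbf M)\big)$ maps the right half-plane into itself. By the Schwarz–Pick lemma, the logarithmic derivative of $\det(\mathbf I+\mathbf M)$ has modulus at most $r/x$. Taking its real part gives
$$
\sum_j\frac{x+\operatorname{Re}z_j}{|z+\bar z_j|^2}\le\frac rx+2\sum_n\frac{x}{|z-inc|^2}\le\frac{r+2}{x}+\frac{2\pi}{c}.
$$
Consequently, whenever $x\ge\max_j\operatorname{Re}z_j$,
$$
\sum_j\frac{x^2}{x^2+(\omega-\omega_j)^2}\le2r+4+\frac{4\pi x}{c}.\tag{12}
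$$

Take $\gamma=\max(\gamma_0,\max_j\operatorname{Re}z_j)$ and $\kappa=\kappa_0\gamma/\gamma_0$. Since $c\ge\gamma_0$, (12) verifies the hypotheses of Lemma 2. Its second assertion gives $\operatorname{Re}z_j<1+\gamma/2\le\gamma$. Hence $\gamma=\gamma_0$ and $\kappa=\kappa_0$.

Now (12) with $x=c$ shows that an interval of length $c$ contains $O(1)$ of the $\omega_j$. Since there are $4N+2$ roots in all,
$$
\sum_j|z+\bar z_j|^{-1}=O(1/x+\ell/c)\qquad(x>0).\tag{13}
$$

*Within-layer gains.* Consider $\boldsymbol\Theta=(\mathbf I-\mathbf M)(\mathbf I+\mathbf M)^{-1}$, the Livšic characteristic function of the instantaneous problem (see [2]). It satisfies
$$
\mathbf I-\boldsymbol\Theta^*\boldsymbol\Theta=4(\mathbf I+\mathbf M^*)^{-1}(\operatorname{Re}\mathbf M)(\mathbf I+\mathbf M)^{-1}\ge0 .
$$
Thus $\boldsymbol\Theta$ is a contraction, and (11) gives
$$
\|\mathbf I-\boldsymbol\Theta^*\boldsymbol\Theta\|\le1-|\det\boldsymbol\Theta|^2\le\sum_j\frac{4x\gamma}{|z+\bar z_j|^2}.
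$$
Because $\mathbf A_n\ge0$, the Cauchy–Schwarz inequality gives $\|\mathbf M'\|\le\|\operatorname{Re}\mathbf M\|/x$. Combining these estimates,
$$
\frac{\|\mathbf M'\|}{(1+\|\mathbf M\|)^2}\le\gamma\sum_j|z+\bar z_j|^{-2}.
$$
Integrating along the horizontal ray from $z$ to $+\infty$, where $\mathbf M$ vanishes, yields
$$
\frac{\|\mathbf M(z)\|}{1+\|\mathbf M(z)\|}\le\frac{\pi\gamma}{2}\sum_j|z+\bar z_j|^{-1}.
$$
Fix $x=\Gamma\gamma$, so that $x\ell/c=1/\Gamma$. By (13), $\|\mathbf M\|=O(1/\Gamma)$ on $\operatorname{Re}z=x$. Since $0\le\mathbf A_n\le x\operatorname{Re}\mathbf M(x+inc)$, we obtain $\|\mathbf A_n\|=O(\gamma)$ for every $n$.

*Cross-layer gains.* Choose $n$ maximizing $g=\|\mathbf B_n\|$. At $z=x+inc$, the other terms of $\mathbf K$ sum to $O(g\ell/c)$, so
$$
\mathbf Y:=(\mathbf I-\mathbf M)^{-1}\mathbf K=x^{-1}\big(e^{inc\tau}\mathbf B_n+O(g/\Gamma)\big).
$$
Since $\mathbf B_n$ is Hermitian, $|\operatorname{tr}\mathbf Y^2|\ge g^2/(2x^2)$ for large $\Gamma$. On the other hand, $\det(\mathbf I-y\mathbf Y)=\sum_ly^l\chi_l/\chi_0$, so the first assertion of Lemma 2 gives
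$$
\operatorname{tr}\mathbf Y^2=(\chi_1/\chi_0)^2-2\chi_2/\chi_0=O(1).
$$
Thus $g=O(x)$. The right side of (5) is now $O(x\ell/c)=O(1/\Gamma)$, a contradiction. ∎

### 4.3. Consequences for cosine weights

For $w=\cos x$ and $w_c=\bar w\cos x$, the speeds and half-widths of co-located bumps satisfy [8]
$$
c(1+\bar w\cos c\tau)+\bar w\sin c\tau=0,\qquad \theta=(1+\bar w\cos c\tau)\sin2a .
$$
If $\bar w>1$, then for each $n\ge1$ the first equation has a root with $(2n-1)\pi<c\tau<2n\pi$. At this root $1+\bar w\cos c\tau>0$, so a wide bump exists for small $\theta$. By Theorem 1, it is unstable once $c>C_4(1+1/\tau)$.

The statement in [8] that wide bumps are stable therefore needs a restriction on the speed. The linearized interface equations there use the unperturbed slope at threshold. For a moving interface, the perturbation of that slope also enters at first order, multiplied by $c$. Equation (4) retains it.

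## 5. Fast Bumps Sustained by Many Harmonics

We next show that the logarithm in Theorem 1 cannot be replaced by any function of slower growth.

**Theorem 3.** *There are absolute constants $\varepsilon,c_0>0$ with the following property. For every $c\ge c_0$ and $\theta>0$, there are kernels satisfying (2), with $N\le e^{2c/\varepsilon}$ and $w_0=v_0=0$, such that (1) has a linearly stable co-located bump of speed $c$ for each delay*
$$
\tau=\frac{\arctan c+2\pi q}{c},\qquad q=0,1,2,\dots
$$

The reappearance of a periodic solution along such a progression of delays is a general phenomenon [12]. As in the large-delay theory of [11], we study stability by treating $y$ as an independent variable. The resulting estimates apply to every $q$, including the short delay $q=0$.

Below, $\varepsilon$ is small and $c$ is large in terms of $\varepsilon$. All implied constants are absolute.

### 5.1. Choice of weights

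Set
$$
a=\arctan(1/c),\qquad \phi=\frac\pi2-a=\arctan c,\qquad N_0=e^{c/\varepsilon}.
$$
We index harmonics by the logarithmic scale
$$
s(t)=\min\{1,(\varepsilon/c)\log^+(t/N_0)\},
$$
which rises from $0$ to $1$ on $[N_0,N_0^2]$. For $0\le s\le1$, define
$$
\alpha=(1-s^{21})^2,\qquad \beta=s^{20}\alpha,\qquad \rho=s^{18}(1-s),\qquad b=b_0+s^{20},\quad b_0=c^{-10}.
$$
For $n\ge2$, evaluate these functions at $s(n)$, write $o_n=1-(-1)^n$, and put
$$
\begin{aligned}
w_n&=\varepsilon o_n\big[|\beta'|+\beta'\sin2na\big],\\
v_n&=\varepsilon\alpha'\big[\sin n\phi-\sin n(\phi-2a)\big]+\varepsilon o_n\big[2\beta'\sin n(\phi-2a)-\rho\cos n\phi\big].
\end{aligned}\tag{14}
$$
These coefficients are $O(\varepsilon)$ and vanish unless $N_0<n<N_0^2$. Also $w_n\ge0$.

The terms in $\alpha'$ and $\beta'$ build up the slopes at the two interfaces. The term in $\rho$ damps the resonance of each odd harmonic, through the identity
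$$
e^{in\phi}(1-e^{2ina})=2\cos n\phi\qquad(n\text{ odd}),\tag{15}
$$
which holds because $\phi+2a=\pi-\phi$.

Let $\widetilde R_x$ and $\widetilde U$ denote the contributions of $|n|\ge2$ to $R_x$ and $U$. Define
$$
T_0(s,y)=y\alpha,\qquad T_{2a}(s,y)=\beta,\qquad T_{-2a}(s,y)=-\beta+y(2\beta-\alpha).
$$

**Lemma 4.** *Let $x\in\{0,\pm2a\}$ and $|y|\le1$. If $m\ge0$ is an integer, $|\omega-mc|\le c/2$ and $s=s(m)$, then*
$$
\widetilde R_x(i\omega,y)=T_x(s,y)+\frac{J_m(y)e^{imx}}{1+i(\omega-mc)}+O(\varepsilon b(s)),\tag{16}
$$
*where the middle term is omitted for $m\le1$. If $0<|h|\le a$ and $s=s(1/|h|)$, then*
$$
\widetilde R_{x+h}(0,1)=T_x(0,1)-T_x(s,1)+O(\varepsilon b(s)).\tag{17}
$$

The proof is in Section 7.

It remains to choose the first harmonic. By (6), $\widetilde U=O(1/(cN_0))$, so
$$
\delta:=\frac{\widetilde U(-a)-\widetilde U(a)}{2\sin a}=O(e^{-c}).
$$
Take $w_0=v_0=0$, and define real numbers $w_1,v_1$ by
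$$
w_1+v_1e^{i\phi}=\frac{1-ic}{4\sin a}\Big(\frac{b_0}{\sin a}-i\delta\Big).\tag{18}
$$
The right side lies in the open fourth quadrant and $0<\phi<\pi/2$. Hence $v_1<0<w_1$, and (2) holds. Both coefficients are $O(\eta)$, where $\eta=c^{-7}$.

### 5.2. Self-consistency of the profile

By (6) and (18),
$$
U(\xi)=\frac{b_0}{\sin a}\cos\xi+\delta\sin\xi+\widetilde U(\xi),
$$
so $U(a)=U(-a)=cb_0+O(e^{-c})>0$. Applying (16) at $\omega=0$ gives
$$
\sigma_+=1+b_0+O(\varepsilon b_0),\qquad \sigma_-=2+b_0+O(\varepsilon b_0).\tag{19}
$$

We must exclude further threshold crossings. For $0<|h|\le a/2$ and $s=s(1/|h|)$, equations (6) and (17) give
$$
\begin{aligned}
-U'(a+h)&=b_0\frac{\sin(a+h)}{\sin a}+1-\alpha+\beta+O(\varepsilon b),\\
U'(-a+h)&=b_0\frac{\sin(a-h)}{\sin a}+2-2\alpha+\beta+O(\varepsilon b).
\end{aligned}
$$
Since $\alpha\le1$ and $1-\alpha+\beta\ge s^{20}$, both expressions are at least $b/2-O(\varepsilon b)>0$. On the rest of the ring, $|\cos\xi-\cos a|\ge a^2/4$, and the first term dominates in
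$$
U(\xi)-U(a)=\frac{b_0}{\sin a}(\cos\xi-\cos a)+O(e^{-c}).
$$
Thus $U-U(a)$ is positive exactly on $(-a,a)$ and has only two zeros, both simple.

We have obtained a traveling bump for the threshold $U(a)$ whenever $c\tau\equiv\phi\pmod{2\pi}$. Multiplying both kernels by $\theta/U(a)$ produces the prescribed threshold and leaves $\mathcal E$ unchanged.

### 5.3. Linear stability

We first prove that
$$
E(i\omega,y)\ne0\qquad\text{for }\omega\in\mathbb R,\ |y|\le1,\ (\omega,y)\ne(0,1).\tag{20}
$$
By conjugation we may take $\omega\ge0$. Write $X=|1-y|$, and note that $\operatorname{Re}(1-y)\ge X^2/2$.

**Low frequencies.** Let $\omega\le c^4$ and $\omega_*=\min(\omega,1)$. The difference $R_x(i\omega,y)-T_x(0,y)$ is affine in $y$. Its coefficients and their first two $\omega$-derivatives are $O(\eta)$. Indeed, the first harmonic is $O(\eta)$, (16) controls the other harmonics at $\omega=0$, and their derivatives sum to $O(1/N_0)$. Each coefficient is conjugated when $\omega$ changes sign.

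We can therefore write $F_\pm(i\omega,y)=F_\pm(i\omega,1)+(1-y)V_\pm$, where
$$
V_+=1+O(\eta),\qquad V_-=2+O(\eta),\qquad \operatorname{Im}V_\pm=O(\eta\omega_*),
$$
$$
F_-(i\omega,1)=O(\eta\omega_*),\qquad \operatorname{Re}F_-(i\omega,1)=O(\eta\omega_*^2).
$$
Likewise $|\sigma_--R_0|\ge1/2$, and $g=-R_{2a}/(\sigma_--R_0)$ satisfies $g=O(\eta)$ and $\operatorname{Im}g=O(\eta(\omega_*+X))$.

The remaining term is
$$
F_+(\lambda,1)=\lambda\sum_n\frac{J_n(1)(1-e^{2ina})}{(1-inc)(1+\lambda-inc)}.
$$
By (18) and $\cot a=c$, the terms $n=\pm1$, with $\delta$ omitted, sum to
$$
\frac{b_0\lambda(\lambda+D)}{\lambda^2+2\lambda+D},\qquad D=1+c^2 .
$$
At $\lambda=i\omega$, this has real part
$$
\frac{b_0\,\omega^2(D+\omega^2)}{(D-\omega^2)^2+4\omega^2}\ge\frac{b_0\,\omega^2}{D+\omega^2}\ge\frac{b_0\,\omega_*^2}{2+c^2}.
$$
The real part of the omitted terms is even in $\omega$, vanishes at zero, and has second derivative $O(c^2e^{-c})$. Hence $\operatorname{Re}F_+(i\omega,1)\ge c^{-12}\omega_*^2/2$.

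By (7), the function $G=E/(\sigma_--R_0)$ equals
$$
G=F_+(i\omega,1)+gF_-(i\omega,1)+(1-y)(V_++gV_-).\tag{21}
$$
The preceding estimates give
$$
\operatorname{Re}G\ge\tfrac12c^{-12}\omega_*^2+\tfrac14X^2-O\big(\eta^2\omega_*^2+\eta X\omega_*+\eta X^2\big).
$$
Since $\eta^2=c^{-14}$, this is positive unless $\omega=X=0$.

**High frequencies.** Let $\omega\ge c^4$, let $m$ be a nearest integer to $\omega/c$, and put $s=s(m)$. Define $\zeta=(1+i(\omega-mc))^{-1}$, so that $\operatorname{Re}\zeta=|\zeta|^2\le1$. The first harmonic now contributes $O(c^{-11})=O(\varepsilon b_0)$, and (16) gives
$$
R_x=T_x(s,y)+\zeta J_m(y)e^{imx}+O(\varepsilon b).\tag{22}
$$

Suppose first that $s\le s_0$, where $s_0\le1/2$ is a small absolute constant. Set $Z=s^9|\zeta\cos m\phi|$ for odd $m$, and $Z=0$ for even $m$. By (14),
$$
J_m(y)=\begin{cases}-2\varepsilon\rho\,y\,e^{im\phi}\cos m\phi+O(\varepsilon s^{19}),&m\text{ odd},\\ O(\varepsilon s^{20}),&m\text{ even}.\end{cases}
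$$
Using (15), we find in both cases that
$$
\begin{aligned}
-\operatorname{Re}\big[\zeta J_m(y)(1-e^{2ima})\big]&=4\varepsilon(1-s)Z^2+O\big(\varepsilon ZX+\varepsilon Zs^{10}+\varepsilon s^{20}\big)\\
&\ge\varepsilon Z^2-O\big(\varepsilon(X^2+b)\big).
\end{aligned}
$$
By (19) and (22),
$$
F_+=1-y+b-\zeta J_m(y)(1-e^{2ima})+O((\varepsilon+s)b).
$$
With $Y^2=X^2+b+\varepsilon Z^2$, it follows that $\operatorname{Re}F_+\ge Y^2/4$.

We also have $\zeta J_m(y)=O(\sqrt\varepsilon\,Y)$, and therefore
$$
R_{2a}=O\big((\sqrt b+\sqrt\varepsilon)Y\big),\qquad F_-=O(Y),\qquad |\sigma_--R_0|\ge\tfrac12 .
$$
Equation (7) now gives
$$
|E|\ge\big[\tfrac18-O(\sqrt b+\sqrt\varepsilon)\big]Y^2>0
$$
for all sufficiently small $s_0$ and $\varepsilon$. Fix such an $s_0$.

For $s_0\le s\le1$, (19) and (22) give $E=E_s(y)+O(\varepsilon)$, where
$$
E_s(y)=\alpha^2y^2-(3\alpha-\alpha\beta+2\beta^2)y+2+\beta^2 .
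$$
Here $\alpha^2<2+\beta^2$, $E_s(-1)>0$, and
$$
E_s(1)=(1-\alpha)(2-\alpha)+\beta(\alpha-\beta)>0 .
$$
These are the Schur–Cohn conditions for a real quadratic to have no zeros in $|y|\le1$. By compactness, $|E_s(y)|$ has a positive lower bound depending only on $s_0$. Taking $\varepsilon$ small enough completes the proof of (20).

**The right half-plane.** The same estimates at $y=0$ give $|E(i\omega,0)-2|\le1+O(\varepsilon)$ for all real $\omega$. By the maximum principle, $E(\cdot,0)$ has no zeros in $\operatorname{Re}\lambda\ge0$. For $|y|<1$, there are no zeros on the imaginary axis by (20), and $E\to\sigma_+\sigma_-$ uniformly as $|\lambda|\to\infty$. The argument principle shows that $E(\cdot,y)$ has no zeros in the right half-plane.

Together with (20), this shows that $E(\lambda,\pm e^{-\lambda\tau})$ vanishes in $\operatorname{Re}\lambda\ge0$ only at $\lambda=0$, with the plus sign. This zero is simple, because (21) and $\tau\ge1/c$ give
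$$
\frac{d}{d\lambda}G(\lambda,e^{-\lambda\tau})\Big|_{\lambda=0}=\tau(1+O(\eta))+O(\eta)\ne0 .
$$
Theorem 3 follows. ∎

### 5.4. The highest stable speed

**Corollary 5.** *Fix $\theta,\tau>0$. Let $c^*(N,\tau)$ be the supremum, over all kernels (2), of the speeds of linearly stable waves of (1) with one bump in each layer and simple interfaces. For $N$ sufficiently large in terms of $\tau$,*
$$
\frac\varepsilon4\log N\le c^*(N,\tau)\le C_4(1+1/\tau)\log(eN).
$$

*Proof.* The upper bound is Theorem 1. The continuous function $c\tau-\arctan c$ increases by more than $2\pi$ across any interval of length $3\pi/\tau$ in $(0,\infty)$. It is therefore a multiple of $2\pi$ for some $c$ with
$$
\frac\varepsilon2\log N-\frac{3\pi}\tau\le c\le\frac\varepsilon2\log N .
$$
For large $N$, this multiple is nonnegative and $c\ge\max(c_0,\frac\varepsilon4\log N)$. Theorem 3 applies to this speed. ∎

## 6. Discussion

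For the networks (1)–(2), the existence and the stability of fast bumps behave very differently. A single harmonic already produces bumps of arbitrarily high speed. At a fixed delay, however, the highest stable speed grows only logarithmically with the number of harmonics, however the weights and threshold are tuned. This limits the speeds of the intrinsic states in which the stroboscopic mechanism of [8] can leave the network once the stimulus ends.

The construction also shows that one-mode thresholds, such as the one in [9], do not give a universal speed limit. Even kernels can support linearly stable bumps of arbitrarily high speed. Taking $q=0$ in Theorem 3, they can do so with a delay shorter than $\pi/(2c)$. The kernels that achieve this are finely structured, and we do not propose them as a description of cortex.

Several questions remain. Our statements concern linear stability, and we have not computed the constants or determined whether the factor $1+1/\tau$ is needed. The proof of Theorem 1 uses $w_n\ge0$ for every $n$, so it does not cover within-layer kernels with net inhibition. It also uses a fixed number of interfaces and a single delay. Sigmoidal firing rates and the spatially dependent delays of [8] would require further arguments.

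## 7. Summation Methods

*Proof of Lemma 4.* Let $p$ be one of $\alpha',\beta',|\beta'|,\rho$, and put $P(t)=p(s(t))$. Each $p$ is Lipschitz, vanishes at $0$ and $1$, and satisfies $p'=O(s^{17})$ almost everywhere. Let $\vartheta$ be either $0$ or at distance at least $2a$ from $2\pi\mathbb Z$.

For $m\in\mathbb Z$, $|\omega-mc|\le c/2$ and $0<|h|\le a$, we claim that
$$
\sum_{n\ge2,\ n\ne m}\frac{P(n)e^{in\vartheta}}{1+i(\omega-nc)}=\frac i\varepsilon\mathbf 1_{\vartheta=0}\int_s^1p+O(b(s)),\qquad s=s(|m|),\tag{23}
$$
$$
\sum_{n\ge2}\frac{P(n)e^{in(\vartheta+h)}}{1-inc}=\frac i\varepsilon\mathbf 1_{\vartheta=0}\int_0^sp+O(b(s)),\qquad s=s(1/|h|).\tag{24}
$$

Take $n_*=\max(N_0,|m|)$ in (23). In (24), take $n_*=\max(N_0,1/|h|)$ and $m=\omega=0$. Put $Q=(s+1/c)^{18}$. Young's inequality gives $Q/c=O(b(s))$. Since $s(t)\le(s+1/c)(1+\log^+(t/n_*))$,
$$
|P(t)|+t|P'(t)|=O\big(Q\sqrt{1+t/n_*}\big).\tag{25}
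$$
In particular, $P(t)/t$ has total variation $O(Q/n_*)$ on $[n_*,\infty)$, and $O(Q/N_0)$ on $(0,\infty)$.

For $n\ne m$,
$$
\frac1{1+i(\omega-nc)}=\frac{i}{c(n-m)}+O\Big(\frac1{c(n-m)^2}\Big).
$$
By (25) and $n/n_*\le1+|n-m|$, the errors sum to $O(Q/c)$. It suffices to evaluate the sums with denominator $n-m$ to within $O(Q)$.

For (23), consider first $n\le2n_*$. The terms with $|n-m|\ge n_*/4$ contribute $O(Q)$. Nonzero terms with $|n-m|<n_*/4$ occur only if $m\ge3n_*/4$. For those terms, $P(n)=P(m)+O(Q|n-m|/n_*)$. They also contribute $O(Q)$, because the partial sums of $\sum_{j\ge1}\sin(j\vartheta)/j$ are uniformly bounded.

For $n>2n_*$, replacing $n-m$ by $n$ costs $O(Q)$. If $\vartheta=0$, comparison with an integral gives $(c/\varepsilon)\int_s^1p+O(Q)$. Otherwise, summation by parts gives $O(Q/(an_*))=O(Q)$. This proves (23).

In (24) with $\vartheta\ne0$, summation by parts gives $O(Q/(aN_0))=O(Q)$. If $\vartheta=0$, it bounds the terms $n>n_*$ by $O(Q/(|h|n_*))=O(Q)$. The terms $n\le n_*$ vanish unless $n_*=1/|h|$. In that case, replacing $e^{inh}$ by $1$ costs $O(Q)$, and the sum is $(c/\varepsilon)\int_0^sp+O(Q)$. This proves (24).

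Finally, for $n\ge2$ and $x\in\{0,\pm2a\}$, expand $w_ne^{inx}$ and $v_ne^{in(\phi+x)}$ using (14). Each is a sum of boundedly many terms $\varepsilon\mu P(n)e^{in\vartheta}$, with $\mu=O(1)$ and
$$
\vartheta\in\{0,\pi\}+\{0,\pm2a,\pm4a,\pm6a\}\pmod{2\pi}.
$$
The coefficients at $-n$ are their complex conjugates. Apply (23) at $\omega$ and, after conjugation, at $-\omega$. Apart from the resonant term $n=m$ and errors $O(\varepsilon b)$, only $\vartheta=0$ contributes, and it contributes $-2\operatorname{Im}\mu\int_s^1p$.

Let $\langle\cdot\rangle$ denote the mean over $n$ with $s$ held fixed. Directly from (14), for $x=0,\,2a,\,-2a$ respectively,
$$
\frac2\varepsilon\langle w_n\sin nx\rangle=0,\ \beta',\ -\beta',\qquad
\frac2\varepsilon\langle v_n\sin n(\phi+x)\rangle=\alpha',\ 0,\ 2\beta'-\alpha'.
$$
The total contribution is therefore $-\int_s^1\partial_sT_x=T_x(s,y)$, since $T_x(1,y)=0$. This is (16). Using (24) instead gives $-\int_0^s\partial_sT_x$ at $y=1$, which is (17). ∎
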